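# Optimal Work against Ordered and Delayed Adversaries on a Shared Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Do-All problem, $p$ synchronous crash-prone stations must perform $t$ tasks. We study the expected work of reliable randomized algorithms on a shared channel without collision detection, with messages of $O(\log p)$ bits. Klonowski, Kowalski and Mirek introduced adversaries whose $f<p$ crashes must respect a partial order fixed in advance. For orders of thickness $k$ they obtained work $O(t+p\sqrt t+p\min\{p/(p-f),k,t\}\log p)$.

We determine the optimal expected work for **every** partial order, for algorithms that know its shape but not the placement of the stations in it. It is
$$\Theta\Big(t+p\sqrt t+\sum_{i=1}^{p}\min\{t,\,i/h_i\}\Big),$$
where $h_1\le\dots\le h_p$ count, for each station, the stations that are certainly operational while it is.

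We also give one algorithm that knows only $p$ and $t$. Its expected work is $O(t+p\sqrt t+p\min\{p/(p-f),k,t\})$ against orders of thickness $k$, and $O(t+p\sqrt t)$ against the adversary delayed by one round. Both bounds are optimal for these classes of adversaries. Against each individual order, the algorithm is within a factor $O(\log(2+\min\{t,p^2/t\}))$ of the optimum. Every reliable algorithm that does not know the order loses a factor of this magnitude on some order.

**Keywords:** Do-All, Shared channel, Ordered adversaries, Delayed adversaries, Crash failures, Randomized algorithms, Work complexity.

## 1 Introduction

The Do-All problem of Dwork, Halpern and Waarts [4] asks $p$ crash-prone processors to perform $t$ independent tasks. Here the processors, called stations, share a channel that delivers a message only when it has a single sender. A collision sounds like silence. An algorithm must be *reliable*: it must complete the tasks whenever some station survives. Its cost is *work*, the total number of steps of all stations, idle steps included.

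The benefit of randomization on such a channel depends on the adversary. An unrestricted adaptive adversary can crash every station that is about to be heard. An *ordered* adversary can do so only by also crashing all predecessors of that station in a partial order. A *delayed* adversary must choose its victims before it learns who will transmit. We determine the optimal work, up to constant factors, under both restrictions.

### 1.1 Previous work

Chlebus, Kowalski and Lingas [2] proved that reliable algorithms need work $\Omega(t+p\sqrt t)$ even without crashes. They showed that the optimal work against the Strongly-Adaptive adversary with $f$ crashes is $\Theta(t+p\sqrt t+p\min\{f,t\})$. For the Weakly-Adaptive adversary, which selects its $f$ possible victims in advance, they proved the lower bound $\Omega(t+p\sqrt t+p\min\{p/(p-f),t\})$. They matched it when $f\le cp$ for a constant $c<1$.

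The closest work is that of Klonowski, Kowalski and Mirek [6], who defined ordered and delayed adversaries. Their algorithm GrubTEch has expected work $O(t+p\sqrt t+p\min\{p/(p-f),k,t\}\log p)$ against orders of thickness $k$. Their lower bound, proved for particular orders, is the same expression without the logarithm. They also gave algorithm ROBAL for linear orders, with expected work $O(t+p\sqrt t\log p)$, and algorithm GILET for the adversary delayed by one round (1-RD), with expected work $O(t+p\sqrt t\log^2p)$. They asked whether one algorithm can be efficient against the whole range of adversaries. We know of no later improvement of these bounds.

Klonowski, Kowalski, Mirek and Wong [7] studied jobs of arbitrary length. For unit jobs their randomized algorithm has expected work $O(t+p\sqrt t)$ against a non-adaptive adversary, which is weaker than the 1-RD adversary.

### 1.2 Related work

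**Ordered adversaries.** Kowalski and Mirek [8] studied consensus against ordered adversaries in message passing. They adjust election probabilities to the number of survivors, which in that model can be counted in one round.

**Radio networks.** Trying geometrically spaced transmission probabilities goes back to Bar-Yehuda, Goldreich and Itai [1]. Czumaj and Rytter [3] use such probabilities with unequal frequencies. Kowalski and Pelc [9] simulate collision detection by an echo from a distinguished station, and we use the crash-tolerant version from [6]. The principle that one round serves only a few network sizes underlies the lower bound of Kushilevitz and Mansour [10]. In Section 7 we prove a version that allows adaptive removal of stations.

**Random cutting.** Our lower bound analyzes a process that repeatedly deletes a random element of an order with everything below it. For trees this is the cutting process of Meir and Moon [11]; see also Janson [5].

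### 1.3 Our results

Let $P$ be an order on $f<p$ crash-prone elements. Give each of the $p-f$ other stations the value $p-f$. Give each $x\in P$ the value $p-f+|\{y\in P:y\succeq x\}|$, where smaller elements must crash first. Sort these values as $h_1\le\dots\le h_p$ and put
$$C(P)=\sum_{i=1}^p\min\{t,\,i/h_i\}.$$

Our main result is that the optimal expected work against $P$ is $\Theta(t+p\sqrt t+C(P))$, when the algorithm knows the shape of $P$ (Theorems 2 and 3). The constants are absolute. Thickness alone does not determine this quantity: two orders of equal size and thickness can differ in cost by a polynomial factor (Corollary 2).

Next, one algorithm, which knows only $p$ and $t$, closes all the logarithmic gaps of [6] (Theorem 5). It is also optimal against the Strongly-Adaptive adversary. Removing the logarithm for the Weakly-Adaptive adversary alone is easy, since it amounts to taking the mean of a geometric waiting time. For the other classes the difficulty is that the number of survivors is unknown and keeps falling.

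| Adversary | Best upper bound in [6] | Optimal expected work |
|---|---|---|
| Linearly-Ordered | $O(W_0+p\log p)$ (the case $k=1$) | $\Theta(W_0)$ |
| Weakly-Adaptive | $O(W_0+p\min\{\frac p{p-f},t\}\log p)$ | $\Theta(W_0+p\min\{\frac p{p-f},t\})$ |
| $k$-Thick-Ordered, $1\le k\le f$ | $O(W_0+p\min\{\frac p{p-f},k,t\}\log p)$ | $\Theta(W_0+p\min\{\frac p{p-f},k,t\})$ |
| 1-RD | $O(t+p\sqrt t\log^2p)$ | $\Theta(W_0)$ |
| Any order $P$ of known shape | through its thickness | $\Theta(W_0+C(P))$ |

*Table 1. Here $W_0=t+p\sqrt t$. One algorithm attains the first four rows, whose lower bounds appear in [2, 6]. In the last row both bounds are new.*

Finally, we answer the universality question of [6] for individual orders. The best factor, relative to the optimum for each order, that a reliable algorithm can guarantee without knowing the order is $\Theta(\log(2+\min\{t,p^2/t\}))$ (Theorems 5 and 6). For $t=p$ this is $\Theta(\log p)$.

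### 1.4 Document structure

Section 2 fixes the model and Section 3 collects tools. Section 4 presents procedure ELSE for ordered adversaries. Section 5 gives the tight bound for each order. Section 6 presents procedure LOBO for the delayed adversary. Section 7 treats universal algorithms, and Section 8 concludes.

## 2 The shared channel and the Do-All problem

We use the model of [2, 6]. Logarithms are binary.

### 2.1 Stations and communication

There are $p$ stations, named $1,\dots,p$. They know $p$ and $t$, start together, and have private coins. A station is *operational* if it has not crashed, and *active* if it has neither crashed nor halted.

In each round, the active stations first toss coins and choose their actions. The adversary then crashes some stations, and these do not act. The remaining active stations act, receive feedback, and may halt.

A station may perform one task and transmit $O(\log p)$ bits in a round. If exactly one station transmits, all active stations hear it and the sender receives an acknowledgment. Otherwise the round is *silent*. Stations receive no other information.

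### 2.2 Adversaries

Adversaries see the whole history but not future coins. The *Strongly-Adaptive $f$-Bounded* adversary may crash any $f<p$ stations. The *1-RD* adversary may crash up to $p-1$ stations, but must fix the crashes of each round before the coins of that round are tossed.

Let $P$ be a partial order on $f<p$ *positions*. Add $s=p-f$ *safe* positions, and call the whole set $V$. Before the execution, the *$P$-Ordered* adversary places the stations on $V$ by a bijection unknown to the algorithm. Stations on safe positions never crash. A station on $P$ may crash in a round only if all its predecessors have crashed by the end of that round. A halted station may be crashed formally, so it does not shield its successors. This convention matters only for the lower bound of Theorem 2.

The *thickness* of $P$ is the size of its largest anti-chain. The *$k$-Thick-Ordered $f$-Bounded* adversary chooses any order with at most $f$ elements and thickness at most $k$. The Linearly-Ordered adversary is the case $k=1$. The Weakly-Adaptive adversary uses an anti-chain.

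**Definition 1.** For $x\in V$, let $\mathrm{Up}(x)$ consist of all safe positions and, if $x\in P$, all $y\in P$ with $y\succeq x$. Let $h(x)=|\mathrm{Up}(x)|$. The sorted values $h_1\le\dots\le h_p$ form the *profile* of $P$, and $C(P)=\sum_{i=1}^p\min\{t,i/h_i\}$.

Identifying stations with their positions, we have
$$x\text{ is operational}\ \Longrightarrow\ \text{all of }\mathrm{Up}(x)\text{ is operational}.\tag{1}$$

### 2.3 Complexity measure

The *work* of an execution is the sum, over all rounds, of the number of stations active at the start of the round. Not counting the round in which a station crashes would change work by less than $p$. The expected work against a class of adversaries is the supremum over its strategies.

### 2.4 Tasks and reliability

The $t\ge1$ tasks are known to all stations. They can be performed in any order and may be repeated. An algorithm is *reliable* if, for all coin outcomes and every crash pattern that spares some station, all tasks get performed and every station halts or crashes. Thus an algorithm tuned to $P$ must remain correct when the crashes violate $P$.

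Let $\mathrm{OPT}(P)$ be the infimum, over reliable algorithms, of the expected work against the $P$-Ordered adversary. We use two published results.

**Fact 1** ([2], Lemma 2). *Every reliable algorithm, possibly randomized, performs work $\Omega(t+p\sqrt t)$ in an execution without crashes.*

**Fact 2** ([2], Theorem 2). *The Strongly-Adaptive $f$-Bounded adversary can force every reliable algorithm, possibly randomized, to perform work $\Omega(t+p\sqrt t+p\min\{f,t\})$.*

## 3 Algorithmic tools

### 3.1 Interleaving

A procedure is *sound* if it can finish only after all tasks have been performed, and only at all operational stations simultaneously. For example, in procedure SOLO each station performs all tasks itself and finishes after $t$ rounds.

An *interleaving* runs at most four sound procedures, **one of which is always SOLO**. They take rounds in cyclic order and keep separate states. All stations halt as soon as one procedure finishes. The work of a procedure is the work accrued in its own rounds.

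**Lemma 1.** *An interleaving is reliable and gives each procedure at most $t$ rounds. In any interval of rounds, its work is at most $3p$ plus four times the work of any one of its procedures in that interval.*

*Proof.* The first statement follows from soundness and the presence of SOLO. For the second, charge each round to the latest round of the chosen procedure that lies in the interval and is not later. At most three rounds stay uncharged, and each round receives at most four charges. The number of active stations never grows. ∎

### 3.2 Procedures GROUPS and ROLL-CALL

These are simplified forms of Groups-Together and Two-Lists from [2]. We include their analysis because we need a bound on the work remaining from an intermediate moment.

Both keep common lists STATIONS and TASKS, initially complete. They run in phases until TASKS is empty. Suppose a phase starts with $z$ listed stations and $u$ listed tasks, and put $m=\min\{z,\lfloor\sqrt u\rfloor\}$. The first $m^2$ listed tasks are cut into $m$ blocks of size $m$, which are assigned to $m$ *teams*:

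- In GROUPS, the teams partition STATIONS and differ in size by at most one.
- In ROLL-CALL, each of the first $m$ listed stations is a team.

In $m$ *task steps*, every team member performs its team's block. Then each team is *called* in one step. A call returns a common bit with two properties:

- If it is 1, some team member was still operational after the task steps.
- If it is 0, all team members have crashed.

At the end of the phase, blocks with bit 1 leave TASKS and teams with bit 0 leave STATIONS. Both procedures are therefore sound, and STATIONS always contains all operational stations.

In ROLL-CALL a call is one round, in which the called station transmits. Calls for GROUPS are implemented in Section 4. The *cost* of a step is the number of operational stations at its start.

**Lemma 2.** *(a) The total cost of GROUPS is $O(t+p\sqrt t)$. (b) In an execution with at most $f$ crashes, the work of ROLL-CALL from any moment with at most $n$ operational stations is $O(t+n\sqrt t+nf)$.*

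*Proof.* For (a), put $n=p$. The part of a phase under consideration costs at most $2m\min\{n,z\}$. A last, interrupted phase thus costs at most $2n\sqrt t$. Completed phases are of two kinds.

Suppose at least $m/2$ calls return 0. In GROUPS each team has at least $\lfloor z/m\rfloor\ge z/(2m)$ members, so at least $z/4$ stations are removed. The cost is at most $8\sqrt t$ per removed station, and at most $8p\sqrt t$ in total. In ROLL-CALL the cost is at most $4n$ per removed station, and at most $4nf$ in total.

Otherwise more than $m^2/2$ tasks are removed. If $m=z$, the cost is at most 4 per removed task. If $m=\lfloor\sqrt u\rfloor$, then $m^2\ge u/4$, so $u$ falls to at most $7u/8$ at cost at most $2n\sqrt u$. These costs sum to $O(n\sqrt t)$. ∎

### 3.3 Schedules

Let $L=\lceil\log p\rceil$. A positive integer $n$ has *level* $\ell$ if $2^{\ell-1}<n\le2^\ell$. A *schedule* is a fixed sequence $\lambda(1),\lambda(2),\dots$ with values in $\{0,\dots,L\}$.

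In the $r$th *contention round* of a procedure, each operational station independently decides to transmit with probability $2^{-\lambda(r)}$. The counter $r$ is never reset. Let $n_r$ be the number of operational stations at the start of that round, with $n_r=0$ if the round never takes place. The sequence $n_r$ is non-increasing.

A contention round that takes place has the level of $n_r$. It is *matched* if this level equals $\lambda(r)$. In a matched round of level $\ell$, a given operational station is the only one deciding to transmit with probability
$$2^{-\ell}(1-2^{-\ell})^{n_r-1}\ge 2^{-\ell}/e.\tag{2}$$

We now define a schedule $\lambda^*$ that depends only on $p$ and $t$. Put
$$\mu=\min\{t,p^2/t\},\qquad D=\lceil\log(2+\mu)\rceil.$$
Let $2^{\nu(i)}$ be the largest power of two dividing $i$. The schedule consists of frames $i=1,2,\dots$ of five rounds. Frame $i$ uses the values $\max\{0,L-j\}$ for
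$$j=2\nu(i),\quad 2\nu(i)+1,\quad i\bmod D,\quad D+2\nu(i),\quad D+2\nu(i)+1.$$
Define
$$g_j=\begin{cases}\min\{10\cdot2^{\lfloor j/2\rfloor},\,5D\}&\text{if }j<D,\\ 10\cdot2^{\lfloor (j-D)/2\rfloor}&\text{if }j\ge D.\end{cases}$$
In both cases $g_j\le10\cdot2^{j/2}$.

**Lemma 3.** *Under $\lambda^*$, if $y$ consecutive contention rounds have level $\ell$ and $M$ of them are matched, then $y\le g_{L-\ell}(M+1)$.*

*Proof.* The frames with $\nu(i)=a$ recur with period $2^{a+1}$. Those with a given residue modulo $D$ recur with period $D$. Hence any $g_j$ consecutive terms of $\lambda^*$ include $L-j$, and $M\ge\lfloor y/g_{L-\ell}\rfloor$. ∎

## 4 ELSE — Echo with Leaders from Scheduled Elections

### 4.1 Description of ELSE

Like GrubTEch [6], procedure ELSE($\lambda$) runs a group algorithm and uses a leader to implement its calls. The difference lies in the elections, which follow the schedule $\lambda$, and in their analysis.

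The procedure executes GROUPS. A task step takes one round. A call is executed as follows.

1. If there is no leader, run contention rounds until a message is heard. Its sender becomes the leader.
2. The leader and all members of the called team transmit.
3. The leader alone transmits a bit. The bit is 1 if the leader belongs to the team or received no acknowledgment in line 2. Otherwise it is 0.
4. If the bit is heard, the call returns it. Otherwise dismiss the leader and go to line 1.

### 4.2 Analysis of ELSE

**Lemma 4.** *ELSE($\lambda$) is sound, and its work is at most $O(t+p\sqrt t)+3\sum_r n_r$.*

*Proof.* If the bit is heard, the leader also transmitted in line 2. Bit 1 then means that some team member transmitted in line 2. Bit 0 means that none did, so all have crashed. Calls thus have the two required properties, and the procedure is sound.

Task steps and successful passes through lines 2–3 cost $O(t+p\sqrt t)$ by Lemma 2(a). A leader elected in contention round $r$ takes part in at most one unsuccessful or interrupted pass, which costs at most $2n_r$. The contention rounds cost $\sum_r n_r$. ∎

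Now fix a $P$-Ordered adversary. For $0\le\ell\le L$ put
$$\eta_\ell=h_{\lceil2^{\ell-2}\rceil},\qquad \tau_\ell=\lceil 11\cdot2^\ell/\eta_\ell\rceil.$$
The next lemma shows that the adversary can afford only about $\tau_\ell$ matched rounds at level $\ell$.

**Lemma 5.** *For every schedule, every $r_0$, and every history up to the start of contention round $r_0$, the conditional expected number of matched rounds $r\ge r_0$ of level $\ell$ is at most $\tau_\ell$.*

*Proof.* Let $A_r$ be the set of stations counted by $n_r$. Condition on the history up to the start of a matched round $r$ of level $\ell$. For $v\in A_r$, let $E_v$ be the event that only $v$ decides to transmit. These events are disjoint, and by (2) each has probability at least $2^{-\ell}/e$.

On $E_v$, station $v$ either crashes at once or becomes the leader. In both cases another contention round can take place only after $v$ has crashed. So $v\notin A_{r+1}$. By (1), also $x\notin A_{r+1}$ whenever $v\in\mathrm{Up}(x)$.

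For $x\in A_r$, property (1) gives $\mathrm{Up}(x)\subseteq A_r$. Hence $x\notin A_{r+1}$ with probability at least $h(x)2^{-\ell}/e$. Summing over $x\in A_r$,
$$\mathbb E[n_r-n_{r+1}]\ \ge\ \frac{2^{-\ell}}e\sum_{i=1}^{n_r}h_i\ \ge\ \frac{\eta_\ell}{4e}.$$
The last step holds because $n_r>2^{\ell-1}$, so at least $2^{\ell-2}$ terms have index at least $\lceil2^{\ell-2}\rceil$.

In every execution, the differences $n_r-n_{r+1}$ over the rounds of level $\ell$ sum to at most $2^\ell$. Whether a round is matched is determined at its start. So the expected number of matched rounds is at most $4e\,2^\ell/\eta_\ell\le\tau_\ell$. ∎

**Lemma 6.** $\sum_{\ell=0}^L2^\ell\min\{t,\tau_\ell\}=O(C(P))$.

*Proof.* Let $\ell\ge3$. For $2^{\ell-3}<i\le2^{\ell-2}$ we have $h_i\le\eta_\ell$, and so $\tau_\ell\le1+88\,i/h_i$. Summing over these $2^{\ell-3}$ indices gives
$$2^\ell\min\{t,\tau_\ell\}\le2^\ell+704\sum_{2^{\ell-3}<i\le2^{\ell-2}}\min\{t,i/h_i\}.$$
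The index ranges are disjoint, and levels $\ell\le2$ contribute $O(1)$. The total is thus $O(p+C(P))$. Finally, $C(P)\ge\sum_i i/p\ge p/2$. ∎

**Theorem 1.** *Every interleaving that contains ELSE($\lambda^*$) has expected work*

*(a) $O(t+p\sqrt t+p\min\{p/(p-f),k,t\})$ against the $k$-Thick-Ordered $f$-Bounded adversary, for $k\ge1$;*

*(b) $O(t+p\sqrt t+D\cdot C(P))$ against the $P$-Ordered adversary, for every $P$.*

*Proof.* The contention rounds of level $\ell$ are consecutive, and there are at most $t$ of them. By Lemmas 3 and 5, their expected number is at most $\min\{t,g_{L-\ell}(\tau_\ell+1)\}$. Hence
$$\mathbb E\sum_r n_r\le2\sum_{\ell=0}^L g_{L-\ell}\,2^\ell\min\{t,\tau_\ell\}.\tag{3}$$
By Lemmas 1 and 4 it suffices to bound this sum.

(a) Elements of $P$ with equal values of $h$ are incomparable, and all these values exceed $s$. So for $H\ge s$, at most $s+k(H-s)\le kH$ positions have value at most $H$. Therefore $h_i\ge\max\{s,i/k\}$, and
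$$\tau_\ell\le1+\min\{44k,\,22p/s\}\le45\min\{k,p/s\}.$$
Moreover,
$$\sum_\ell g_{L-\ell}2^\ell\le10\cdot2^L\sum_{j\ge0}2^{-j/2}=O(p).$$
Since $s\ge p-f$, this proves (a).

(b) By Lemma 6, the levels with $L-\ell<D$ contribute $O(D\cdot C(P))$ to (3). For $\ell=L-D-a$ with $a\ge0$ we have
$$g_{L-\ell}\le10\cdot2^{a/2},\qquad 2^\ell\le\frac{2p}{2+\mu}\,2^{-a},\qquad \min\{t,\tau_\ell\}\le22\min\{t,p\}=22\sqrt{t\mu}.$$
As $\sqrt\mu\le2+\mu$, this level contributes $O(2^{-a/2}p\sqrt t)$. Summing over $a$ proves (b). ∎

## 5 Optimal work for an arbitrary partial order

### 5.1 The lower bound

As in [2, 6], our adversary crashes stations that are about to transmit alone. A sender that receives no acknowledgment learns that another station is alive, so some stations may halt although nothing is ever heard. We first bound their number.

Fix a reliable algorithm and all its coins. The *silent run* of a station is its behavior when it is not crashed and every round is silent. Let $S_r$ be the set of stations that transmit in round $r$ of their silent runs. Let $H_r$ be the set of stations whose silent runs halt by the end of round $r$.

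**Lemma 7.** *If $0\le r\le t/2$, then $|H_r|\le2r$.*

*Proof.* For a task $\alpha$, let $X_\alpha$ be the set of stations that perform $\alpha$ in the first $r$ rounds of their silent runs. Consider the following crash pattern:

- Crash $X_\alpha$ before any station acts.
- In rounds $1,\dots,r$, crash any station that is about to transmit alone.
- Then crash all stations that have not halted.

Every round is silent, so $\alpha$ is never performed. At most $r$ stations of $H_r\setminus X_\alpha$ are crashed. By reliability no station survives, and therefore $|H_r\setminus X_\alpha|\le r$.

Each station of $H_r$ lies outside at least $t-r$ of the sets $X_\alpha$. Summing over $\alpha$ gives $|H_r|(t-r)\le rt$. ∎

**Theorem 2.** *For every order $P$ on $f<p$ elements, $\mathrm{OPT}(P)=\Omega(t+p\sqrt t+C(P))$.*

*Proof.* By Fact 1 it suffices to force expected work $\Omega(C(P))$. Number the positions $1,\dots,p$ so that $h(i)=h_i$.

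*The strategy.* The adversary places the stations uniformly at random. It acts only when exactly one operational station is about to transmit. If that station has a position in $P$, the adversary crashes it with all its predecessors. If the position is safe, the adversary gives up. Until then all rounds are silent.

Let $U_r$ be the set of positions of operational stations at the start of round $r$, with $U_r=\emptyset$ if the adversary gave up earlier. Put $N_r=|U_r|$. If round $r$ has a lone transmitter at position $v$, then
$$U_{r+1}=\{x\in U_r: v\notin\mathrm{Up}(x)\}.\tag{4}$$
Otherwise $U_{r+1}=U_r$.

Let $\mathcal F_r$ record all coins of the algorithm, the sets $U_1,\dots,U_r$, and the stations placed outside $U_r$. Permuting the stations placed on $U_r$ changes nothing that happened before round $r$. So, given $\mathcal F_r$, their placement is uniform. Also, $\mathcal F_r$ determines whether round $r$ has a lone transmitter and which station it is. Its position is therefore uniform in $U_r$.

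*The potential.* We sum over ordered pairs of positions, equal ones included:
$$w(i)=\min\Big\{\frac1{2h_i},\frac ti\Big\},\qquad \Phi(U)=\sum_{x,y\in U}w(\max\{x,y\}).$$
Then
$$\Phi(V)=\sum_i(2i-1)w(i)\ge C(P)/2.$$
The $a$th smallest element of $U$ is at least $a$, and it is the maximum of $2a-1$ pairs. Together with $w\le1/2$, this gives
$$\Phi(U)\le\min\{2t|U|,\ |U|^2/2\}.\tag{5}$$

By (4), a pair $x,y\in U_r$ loses a member in round $r$ with conditional probability at most $(h_x+h_y)/N_r\le2h_{\max\{x,y\}}/N_r$. Each of the $N_r^2$ pairs thus contributes at most $1/N_r$ to the expected drop of $\Phi$. Hence
$$\mathbb E[\Phi(U_r)-\Phi(U_{r+1})\mid\mathcal F_r]\le N_r.\tag{6}$$

*Stopping.* Let $\rho$ be the last round $r$ such that $r-1\le t/2$ and $N_r\ge4(r-1)$. These conditions hold exactly for $r=1,\dots,\rho$, so $\mathcal F_r$ determines whether $r\le\rho$. Put $Z=\sum_{r\le\rho}N_r$.

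By Lemma 7, at least $N_r-2(r-1)\ge N_r/2$ stations are active at the start of each round $r\le\rho$. So the work is at least $Z/2$.

Summing (6) over $r\le\rho$ gives
$$\Phi(V)\le\mathbb EZ+\mathbb E\,\Phi(U_{\rho+1}).$$
By the choice of $\rho$, either $t<2\rho$ or $N_{\rho+1}<4\rho$. In both cases (5) yields $\Phi(U_{\rho+1})\le4\rho N_{\rho+1}\le4Z$.

Thus $\mathbb EZ\ge\Phi(V)/5$, and the expected work is at least $C(P)/20$. By averaging, some fixed placement forces at least as much. ∎

### 5.2 ELSE against an order of known shape

Given the profile of $P$, we define a schedule $\lambda_P$. It consists of *stages* $j=L,L-1,\dots$, continuing through the negative integers. Stage $j$ consists of *segments* $(j,\ell)$ for $\ell=L,L-1,\dots,\max\{j,0\}$, in this order. Segment $(j,\ell)$ uses the value $\ell$ for $4(\ell-j+1)\tau_\ell$ rounds.

Each stage thus revisits the higher levels, which repairs earlier bad luck.

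**Theorem 3.** *The interleaving of SOLO and ELSE($\lambda_P$) has expected work $O(t+p\sqrt t+C(P))$ against the $P$-Ordered adversary. Consequently, for every order $P$ on $f<p$ elements,*
$$\mathrm{OPT}(P)=\Theta\Big(t+p\sqrt t+\sum_{i=1}^p\min\{t,i/h_i\}\Big).$$

*Proof.* Say that a segment *fails* if all its rounds take place and are matched. Split segment $(j,\ell)$ into $\ell-j+1$ parts of $4\tau_\ell$ rounds. By Lemma 5 and Markov's inequality, each part is entirely matched with probability at most $1/4$, conditionally on the past. So the segment fails with probability at most $4^{-(\ell-j+1)}$.

Suppose $n_r\le2^\ell$ at the first round of segment $(j,\ell)$, and the segment does not fail. Then $n_r\le2^{\ell-1}$ at some round of the segment, and at all later rounds.

Let $X_j$ be the value of $n_r$ at the first round after stage $j$, and let $X_{L+1}=n_1\le 2^{L+1}$. Apply the last observation to the segments of stage $j$ in order. If none fails, then $X_j\le2^{j-1}$; for $j\le0$ we get $X_j=0$. If the first to fail is $(j,\ell)$, then $X_j\le2^\ell$. Hence
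$$\mathbb EX_j\le2^{j-1}+\sum_{\ell\ge j}2^\ell\,4^{-(\ell-j+1)}=2^j.$$

At most $t$ rounds of stage $j$ take place, and each has $n_r\le X_{j+1}$. Therefore
$$\mathbb E\sum_r n_r\le\sum_{j\le L}2^{j+1}\sum_{\ell=\max\{j,0\}}^L4(\ell-j+1)\min\{t,\tau_\ell\}=32\sum_{\ell=0}^L2^\ell\min\{t,\tau_\ell\},$$
where we used $\sum_{a\ge0}(a+1)2^{-a}=4$. Lemmas 6, 4 and 1 give the upper bound, and Theorem 2 matches it. ∎

### 5.3 Particular orders

**Corollary 1.** *For $1\le k\le f<p$, the optimal expected work against the $k$-Thick-Ordered $f$-Bounded adversary is $\Theta(t+p\sqrt t+p\min\{p/(p-f),k,t\})$. The same bound holds for the single order consisting of $k$ disjoint chains on $f$ elements whose lengths differ by at most one.*

*Proof.* The upper bound is Theorem 1(a). For the $k$ chains, $h_i\le s+2p/k$. Thus $i/h_i\ge\frac16\min\{p/s,k\}$ for all $i\ge p/2$, and Theorem 2 applies. ∎

The first two rows of Table 1 are the cases $k=1$ and $k=f$. For the latter, note that $p/(p-f)\le2f$.

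**Corollary 2.** *If $P$ is the product order on $\{1,\dots,m\}^2$ and $m^2<p$, then $\mathrm{OPT}(P)=\Theta(t+p\sqrt t)$.*

*Proof.* The values of $h$ on $P$ are $s+ab$ for $1\le a,b\le m$. Since $\sum_{a\le m}a^{-1/2}\le2\sqrt m$,
$$C(P)\le\sum_{x,y\in V}\frac1{\max\{h(x),h(y)\}}\le\Big(\sum_{x\in V}h(x)^{-1/2}\Big)^2\le(\sqrt s+4m)^2\le17p.$$
Now apply Theorem 3. ∎

This grid has the same size and thickness as $m$ disjoint chains of length $m$. For $p=m^2+1$ and $t=m$, the grid costs $\Theta(p^{5/4})$ while the chains cost $\Theta(p^{3/2})$.

## 6 LOBO — Lottery of Blocks

The 1-RD adversary can crash each leader just after it is heard. We therefore let every successful transmission report work directly.

Procedure LOBO is used only when $t\le p^2$. It keeps a common list of outstanding tasks and runs *epochs* until the list is empty. An epoch that starts with $u$ listed tasks sets $m=\lfloor\sqrt u\rfloor$ and proceeds as follows.

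1. Cut the first $m^2$ listed tasks into $m$ blocks of size $m$.
2. Each station independently picks a uniformly random block and performs it in $m$ rounds.
3. Run contention rounds with schedule $\lambda^*$ until $4m$ messages have been heard. A sender reports the number of its block.
4. Remove the reported blocks from the list.

The procedure is sound, since only performed blocks are reported. Its messages have $O(\log p)$ bits, because $m\le p$.

### 6.1 Analysis of LOBO

The crashes of a round are now fixed before its coins are tossed. In this section we regard them as occurring just before the round starts. This changes total work by less than $p$ and does not affect Lemmas 1–3. Given the past, the sender in a successful contention round is then uniform among the operational stations.

**Lemma 8.** *From any moment with at most $n$ operational stations, the conditional expected work of the contention rounds up to and including the next successful one is $O(\sqrt{pn})$.*

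*Proof.* By (2), a matched round of level $\ell$ succeeds with probability at least $n_r2^{-\ell}/e\ge1/(2e)$. So the rounds in question include at most $2e$ matched rounds in expectation. By Lemma 3, their expected work is at most
$$\sum_{\ell=0}^{\lceil\log n\rceil}2^\ell(2e+1)\cdot10\cdot2^{(L-\ell)/2}=O(\sqrt{pn}).\qquad∎$$

Call an epoch *large* if it starts with $n\ge\sqrt t$ operational stations. Large epochs form an initial segment of the epochs.

**Lemma 9.** *The expected work of LOBO in large epochs is $O(p\sqrt t)$.*

*Proof.* If the $i$th epoch takes place and is large, let $\Psi_i=\sqrt{nu}$, with $n$ and $u$ taken at its start. Otherwise let $\Psi_i=0$. This sequence is non-increasing, and $\Psi_1\le\sqrt{pt}$.

Condition on the history up to the start of a large epoch $i$. By Lemma 8, its expected work is at most
$$mn+4m\cdot O(\sqrt{pn})=O(\sqrt p\,\Psi_i).$$
We show that $\Psi_{i+1}\le\sqrt{255/256}\,\Psi_i$ with probability at least $1/4$. Then $\mathbb E\Psi_i$ decreases geometrically, and the lemma follows.

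Let $c_b$ be the number of stations that pick block $b$. Since $n\ge m$,
$$\mathbb E\sum_bc_b^2=n+\frac{n(n-1)}m\le\frac{2n^2}m.$$
So $\sum_bc_b^2\le4n^2/m$ with probability at least $1/2$. Condition on any such choice of blocks.

Call a contention round of the epoch *open* if, at its start, at least $n/2$ stations are operational and at most $m/64$ distinct blocks have been reported in the epoch. In an open round, by the Cauchy–Schwarz inequality, the reported blocks are held by at most
$$\sqrt{\frac m{64}\cdot\frac{4n^2}m}=\frac n4$$
stations. A success in an open round therefore reports a new block with probability at least $1/2$.

There are only $m$ blocks, so the expected number of successful open rounds is at most $2m$. With probability at least $1/2$ there are fewer than $4m$ of them.

In that case either the epoch is never completed, and $\Psi_{i+1}=0$, or one of its contention rounds is not open. Then fewer than $n/2$ stations remain, or more than $m^2/64\ge u/256$ tasks are removed. Each alternative gives the required drop of $\Psi$. ∎

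**Theorem 4.** *Every interleaving that contains ROLL-CALL, and also LOBO if $t\le p^2$, has expected work $O(t+p\sqrt t)$ against the 1-RD adversary. This is optimal.*

*Proof.* If $t>p^2$, Lemma 2(b) with $n=p$ and Lemma 1 give work $O(t)$.

Otherwise, split the execution at the first round that starts with fewer than $\sqrt t$ operational stations, if there is one. Before that round, all rounds of LOBO belong to large epochs. By Lemmas 9 and 1, this part has expected work $O(p\sqrt t)$.

From that round on, Lemma 2(b) with $n=\sqrt t$ and $f<p$ bounds the work of ROLL-CALL by $O(t+p\sqrt t)$. Lemma 1 transfers this bound to the interleaving. Optimality follows from Fact 1. ∎

## 7 One algorithm for all adversaries

### 7.1 The universal algorithm

Algorithm UNIVERSAL interleaves SOLO, ROLL-CALL, ELSE($\lambda^*$) and, if $t\le p^2$, LOBO.

**Theorem 5.** *UNIVERSAL is reliable and depends only on $p$ and $t$. Its expected work is optimal up to a constant factor against each of the following:*

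- *the Strongly-Adaptive $f$-Bounded adversary, for every $f<p$;*
- *the $k$-Thick-Ordered $f$-Bounded adversary, for all $1\le k\le f<p$;*
- *the 1-RD adversary.*

*Against every $P$-Ordered adversary its expected work is $O(D\cdot\mathrm{OPT}(P))$, where $D=\lceil\log(2+\min\{t,p^2/t\})\rceil$.*

*Proof.* Lemma 1 gives reliability and work at most $4pt$. With at most $f$ crashes, Lemmas 1 and 2(b) also give work $O(t+p\sqrt t+pf)$. Together these bounds match Fact 2.

The second item follows from Theorem 1(a) and Corollary 1, and the third from Theorem 4. The last statement follows from Theorems 1(b) and 2. ∎

### 7.2 The cost of not knowing the order

We now show that the factor $D$ is necessary. The reason is that a silent channel hides the number of survivors.

Fix sets of stations $S_1,S_2,\dots$. The *removal process* started from a set $A$ works in rounds. In round $r$, if the current set meets $S_r$ in exactly one station, that station is removed. Let $K_T(A)$ be the number of removals in the first $T$ rounds.

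**Lemma 10.** *Let $a_i=2^{\lfloor\log p\rfloor-i}$ for $0\le i<J$, where $J\le\lfloor\log p\rfloor+1$. If $A^i$ is a uniformly random set of $a_i$ stations, then $\sum_{i<J}\mathbb E\,K_T(A^i)\le2T$.*

*Proof.* Couple the sets by letting $A^i$ consist of the first $a_i$ stations of one uniformly random permutation. Let $A^i_r$ be the set of process $i$ at the start of round $r$.

For $i<j$ we have $A^j_r\subseteq A^i_r$ for all $r$, by induction on $r$. Indeed, if process $i$ removes $v$ in round $r$, then $S_r\cap A^j_r\subseteq\{v\}$. So $v$ is either absent from $A^j_r$ or removed from it too.

Fix $r$. Suppose $i$ is the least index of a process that removes a station in round $r$, and call that station $v$. Both this event and $v$ are determined by $A^0,\dots,A^i$. A process $j>i$ can remove a station in round $r$ only if $v\in A^j$. Given $A^0,\dots,A^i$, this has probability $a_j/a_i=2^{i-j}$.

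Hence the expected number of removals in round $r$, over all processes, is at most 2. ∎

**Theorem 6.** *For all $p$ and $t$ and every reliable algorithm, there is an order $P$ on $p-1$ elements against which the algorithm has expected work $\Omega(D\cdot\mathrm{OPT}(P))$. In particular, knowing $f$ does not remove this factor.*

*Proof.* If $\mu<256$, then $D\le9$ and there is nothing to prove. So assume $\mu\ge256$.

*Parameters.* Put
$$J=\lfloor\tfrac18\log\mu\rfloor,\qquad B=2^J,\qquad \kappa=B\lceil\sqrt t\rceil,\qquad T=\lfloor J\kappa/8\rfloor.$$
Then $B\ge2$, $\sqrt t\ge B^4$, $p\ge B^4\sqrt t$ and $D\le18J$. For $0\le i<J$, let $a_i$ be as in Lemma 10, so that $a_i>p/B\ge B^3\sqrt t$. We have $32\le\kappa\le2B\sqrt t$ and $T\le B^2\sqrt t/4$. It follows that
$$\frac{J\kappa}{16}\le T\le\frac t2,\qquad 3T\le\frac{a_i}2,\qquad \kappa\le a_i,\qquad a_i\kappa\ge p\sqrt t\ge t.\tag{7}$$
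Let $b_i=\lceil a_i/\kappa\rceil$. By (7), $b_i\le2a_i/\kappa$.

*The orders.* The order $P_i$ has three layers, each entirely below the next:

- a bottom chain of $p-a_i$ elements;
- an anti-chain of $a_i-b_i$ elements;
- a top chain of $b_i-1$ elements.

There is one safe position. The profile has $h_j=j$ for $j\le b_i$ and for $j>a_i$, and $h_j=b_i+1$ otherwise. Hence $C(P_i)\le p+a_i^2/b_i\le p+a_i\kappa$. By Theorem 3 and (7),
$$\mathrm{OPT}(P_i)=O(a_i\kappa).\tag{8}$$

*The strategy.* Let $S_r$ be the sets defined by the silent runs of the algorithm. Apply Lemma 10 to each outcome of the coins and average. This gives an index $i$, depending only on the algorithm, such that $\mathbb E\,K_T(A)\le2T/J$ for a uniformly random set $A$ of $a_i$ stations.

The adversary places the stations on the positions of $P_i$ and the safe position uniformly at random. Let $A$ be the set of stations outside the bottom chain. Let $Y\subseteq A$ consist of the $b_i$ stations on the top chain and the safe position.

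The adversary crashes the bottom chain before any station acts. From then on, including in round 1, it crashes every station outside $Y$ that is about to transmit alone. This respects $P_i$.

Given $A$ and the coins, $Y$ is a uniformly random subset of $A$ of size $b_i$. So the removal process started from $A$ removes a member of $Y$ within $T$ rounds with probability at most
$$\frac{b_i}{a_i}\,\mathbb E\,K_T(A)\le\frac2\kappa\cdot\frac{2T}J\le\frac12.$$

If it removes none, the execution follows the removal process and its first $T$ rounds are silent. In these rounds at most $T$ members of $A$ crash and, by Lemma 7, at most $2T$ halt. By (7), at least $a_i/2$ stations stay active throughout.

The expected work is therefore at least $a_iT/4\ge Ja_i\kappa/64$. Comparing with (8) and using $J\ge D/18$ completes the proof. ∎

## 8 Conclusions

For reliable Do-All on a channel without collision detection, the profile of a known order determines the optimal expected work up to a constant factor. An adversary restricted by a linear order or a square grid, or delayed by one round, forces asymptotically no more work than a failure-free execution.

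The universality question of [6] has two answers. One algorithm is optimal against all the classes listed in Theorem 5 at once. Against individual orders, the best achievable factor is $\Theta(\log(2+\min\{t,p^2/t\}))$.

**Open problems.** Our bounds concern expected work, and the optimal work at a prescribed failure probability remains to be found. LOBO uses messages of $O(\log p)$ bits, while our other procedures need one bit. We do not know whether constant-size messages suffice for optimal work against the 1-RD adversary. It would also be interesting to describe the time of consensus against each individual order, refining [8].
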